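# A short proof of the regret bound for stochastic approximation in uncapacitated multinomial logit assortment optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the stochastic approximation policy of Peeters and den Boer (2022) for learning an optimal assortment under the uncapacitated multinomial logit model. Their main theorem bounds its regret over $T$ periods by a multiple of $\sqrt T$ that does not involve the number of products. We give a short, self-contained proof with an explicit constant. After rescaling, the error of the policy has bounded steps and no upward drift while it is positive, and this suffices. No fixed-point characterization or contraction estimate is needed. In addition, we shorten the proof of the matching lower bound and determine exactly when it holds. We also show that the $\sqrt T$ upper bound remains true when the step sizes are not tuned to the no-purchase probability.

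**Keywords:** assortment optimization, multinomial logit model, regret, stochastic approximation

## 1 | INTRODUCTION

A seller who does not know the preferences of her customers must learn from sales which products to display. Every period spent on a poor assortment costs revenue. She therefore needs a rule that learns quickly, and preferably one whose guarantee is easy to verify.

Under the multinomial logit (MNL) model without a capacity constraint, a very simple rule is available. The seller keeps a threshold, offers every product whose revenue reaches it, and moves the threshold toward the revenue she has just collected. Peeters and den Boer (2022, theorem 1) prove that this rule has regret $\mathcal O(\sqrt T)$, uniformly in the number of products.

In this article, we derive their theorem from a single sign check and a telescoping sum.

### 1.1 | Literature review

Threshold assortments are optimal under the uncapacitated MNL model (Talluri & van Ryzin, 2004). Chen et al. (2021) use this structure in a trisection policy, the first to attain $\mathcal O(\sqrt T)$ regret independently of the number of products, and prove a matching lower bound. The stochastic approximation policy is a Robbins–Monro scheme (Robbins & Monro, 1951). It is studied by Peeters et al. (2022) for a continuum of products and by Peeters and den Boer (2022) for finitely many.

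The latter article contains the only earlier proof of the theorem that we know. That proof has four parts:

1. The optimal revenue is identified, by citation, as the fixed point of a revenue function.
2. The drift of the threshold is estimated separately on each side of this point.
3. The resulting contraction for the mean squared error is solved by induction, with a specially chosen constant and a case distinction on the step size.
4. Summation by parts converts the error bound into a regret bound.

Neely (2021) analyzes a related iteration for renewal systems, also through a two-sided contraction and an induction.

The devices we use have clear precedents. Linearizing a ratio goes back to Dinkelbach (1967), and is applied to the MNL model by Rusmevichientong et al. (2010). Comparing the greedy action with an optimal one appears in Neely (2021, lemma 3) and underlies one half of part 2 above. Squaring the positive part of a process is the argument of Blackwell (1956). Weighting by time to obtain a telescoping sum is familiar from stochastic gradient methods (Lacoste-Julien et al., 2012).

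### 1.2 | Contributions and outline

Our main contribution is a simpler proof of the upper bound, for the full range of parameters (Theorem 1). Parts 1 and 3 disappear, and part 2 is replaced by a sign check on one side of the optimum. We retain part 4, which now comes from the same identity as the sign check. The proof uses no result from the assortment literature, not even the optimality of threshold assortments.

Two further results follow from the same starting point, and neither is needed for Theorem 1. Theorem 2 establishes the lower bound whenever the learning problem is nontrivial. Theorem 3 removes the tuning condition from the upper bound. It covers the variant that Peeters and den Boer find to outperform their tuned policy in simulations, but which lies outside their theorem.

Section 2 fixes the model and Section 3 presents the results. The Appendices give complete proofs, and the whole proof of Theorem 1 is Appendix A.

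## 2 | MODEL

The products $[N]=\{1,\dots,N\}$ have known revenues $0<w_1<\dots<w_N\le1$ and unknown preference parameters $v_1,\dots,v_N\ge0$. The no-purchase option has index $0$, with $w_0=0$ and $v_0=1$. For $S\subseteq[N]$, write
$$
W(S):=1+\sum_{i\in S}v_i,\qquad r(S):=\frac{1}{W(S)}\sum_{i\in S}v_iw_i .
$$

In period $t$, a policy $\pi$ selects an assortment $S_t$ on the basis of the past, possibly at random. The customer chooses $Y_t=i\in S_t\cup\{0\}$ with probability $v_i/W(S_t)$. The revenue $X_t:=w_{Y_t}\in[0,1]$ thus has conditional mean $r(S_t)$.

Let $S^*$ be any maximizer of $r$, and put $\rho^*:=r(S^*)\in[0,1]$. The regret and the worst-case regret are
$$
\Delta_\pi(T,v):=\sum_{t=1}^T\mathbb E[\rho^*-r(S_t)]=\sum_{t=1}^T\mathbb E[\rho^*-X_t],\qquad \Delta_\pi(T):=\sup_{v\in\mathcal V}\Delta_\pi(T,v).
$$
The class $\mathcal V$ is that of Peeters and den Boer (2022).

**Assumption 1.** For a fixed $p_0\in(0,1)$, the class $\mathcal V$ consists of all $v\in[0,\infty)^N$ with $W([N])\le1/p_0$.

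In particular, $1\le W(S)\le1/p_0$ for every $S\subseteq[N]$ and $v\in\mathcal V$.

## 3 | ASSORTMENT OPTIMIZATION

For $\rho\in\mathbb R$, let $S(\rho):=\{i\in[N]:w_i\ge\rho\}$. The definition of $r$ gives
$$
W(S)\,\bigl(r(S)-\rho\bigr)=\sum_{i\in S}v_i(w_i-\rho)-\rho. \tag{1}
$$
The set $S(\rho)$ collects every positive term of the sum and no negative term, so **$S(\rho)$ maximizes (1)** over all $S\subseteq[N]$. We use this fact in the following form.

**Lemma 1.** *Let $\alpha>0$, $\rho\in\mathbb R$ and $S\subseteq[N]$. If $r(S)\ge\rho$ and $\alpha W(S)\ge W(S(\rho))$, then*
$$
r(S)-\rho\le\alpha\bigl(r(S(\rho))-\rho\bigr).
$$

### 3.1 | A policy for incomplete information

We recall the policy of Peeters and den Boer (2022).

> **Stochastic approximation policy SAP$(\alpha,\beta)$**
>
> Fix $\alpha\ge1$, $\beta\ge\alpha-1$ and $\rho_1\in[0,1]$. In period $t=1,2,\dots$, offer $S_t:=S(\rho_t)$, observe $X_t$, and set
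> $$\rho_{t+1}:=\rho_t+\frac{\alpha}{t+\beta}\,(X_t-\rho_t).\tag{2}$$

The step sizes lie in $(0,1]$, so $\rho_t\in[0,1]$ for all $t$.

### 3.2 | Regret upper bound

The following is theorem 1 of Peeters and den Boer (2022), with an explicit constant.

**Theorem 1.** *If $\alpha\ge1/p_0$ and $\beta\ge\alpha-1$, then $\pi=\mathrm{SAP}(\alpha,\beta)$ satisfies*
$$
\Delta_\pi(T)\le2\sqrt{\alpha^2+\beta^2}\,\sqrt T\qquad\text{for all }T\in\mathbb N.
$$

The proof follows the rescaled error
$$
Z_t:=(t+\beta)(\rho^*-\rho_{t+1}),\qquad t\ge0.
$$
Multiplying (2) by $t+\beta$ shows that its steps $D_t:=Z_t-Z_{t-1}$ are
$$
D_t=(\rho^*-\rho_t)-\alpha(X_t-\rho_t). \tag{3}
$$

We use this identity twice. First, summing it over $t$ expresses the regret as a combination of the $\mathbb E Z_t$ with nonnegative coefficients, plus a bounded term. An upper bound on $\mathbb E Z_t$ is therefore enough, and thresholds above $\rho^*$ require no analysis.

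**Lemma 2.** *Let $\pi=\mathrm{SAP}(\alpha,\beta)$ with $\alpha\ge1$ and $\beta\ge\alpha-1$. If $K\ge\beta$ and $\mathbb EZ_t\le K\sqrt t$ for all $t\ge1$, then $\Delta_\pi(T,v)\le2K\sqrt T$ for all $T\in\mathbb N$.*

Second, (3) shows that $|D_t|\le\alpha$. By Lemma 1, it also shows that $D_t$ has nonpositive conditional mean whenever $Z_{t-1}>0$. The second moment of the positive part of $Z_t$ then grows by at most $\alpha^2$ per period, so Lemma 2 applies with $K=\sqrt{\alpha^2+\beta^2}$.

### 3.3 | Regret lower bound

Peeters and den Boer (2022, theorem 2) prove that every policy has regret $\Omega(\sqrt T)$, provided that
$$
p_0\le\max_{k<\ell}\frac{2w_\ell-2w_k}{5w_\ell+w_k}.
$$
Each of these fractions is smaller than $1-w_k/w_\ell\le1-w_1/w_N$, so their result is contained in the next theorem.

**Theorem 2.** *If $p_0<1-w_1/w_N$, then there is a $c>0$, depending only on $p_0$, $w_1$ and $w_N$, such that $\Delta_\pi(T)\ge c\sqrt T$ for all policies $\pi$ and all $T\in\mathbb N$. Otherwise, always offering $[N]$ has zero regret on $\mathcal V$.*

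We use their two-product construction, which builds on Chen et al. (2021), but allow the cheaper product a small weight. Identity (1) with $\rho=w_1$ gives all the required revenue gaps at once. The standard two-point bound (Tsybakov, 2009, chapter 2) is then applied directly to the event that product 1 is offered. This removes the auxiliary estimator, Markov's inequality and the argument by contradiction.

### 3.4 | Regret upper bound without tuning

Step sizes of order $1/t$ with too small a constant can slow stochastic approximation down considerably (Nemirovski et al., 2009). Peeters and den Boer (2022, remark 2) raise this concern for SAP. In fact, every admissible choice of parameters attains the rate $\sqrt T$.

**Theorem 3.** *If $\alpha\ge1$ and $\beta\ge\alpha-1$, then $\pi=\mathrm{SAP}(\alpha,\beta)$ satisfies*
$$
\Delta_\pi(T)\le\frac{2(4\alpha+\beta)}{p_0}\,\sqrt T\qquad\text{for all }T\in\mathbb N.
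$$

For small $\alpha$, the weight condition of Lemma 1 may fail for $S^*$. It always holds for supersets of $S_t$. We therefore compare the policy with all assortments at once, along each sample path. We remove the noise from the threshold and shift it downward, so that the assortment against which the policy fares worst is a superset of $S_t$.

**Remark 1.** Under SAP$(1,0)$, the threshold is the average revenue earned so far. This rule needs neither $T$ nor $p_0$, and its regret is at most $8\sqrt T/p_0$. Theorem 1 gives the same order in $p_0$ for the tuned choice $\alpha=1/p_0$, $\beta=\alpha-1$. Running averages have been used as thresholds in foraging theory (McNamara & Houston, 1985) and in renewal optimization (Neely, 2013). We know of no earlier $\sqrt T$ bound for this rule that holds on all of $\mathcal V$.

## APPENDIX A: PROOFS OF LEMMA 1 AND THE RESULTS IN SECTION 3.2

**Proof of Lemma 1.** Since $S(\rho)$ maximizes (1),
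$$
\alpha\bigl(r(S(\rho))-\rho\bigr)\ge\frac{\alpha W(S)}{W(S(\rho))}\bigl(r(S)-\rho\bigr)\ge r(S)-\rho. \qquad\square
$$

**Proof of Lemma 2.** Identity (3) can be written as $\alpha(\rho^*-X_t)=Z_t-Z_{t-1}+(\alpha-1)(\rho^*-\rho_t)$. Summing and taking expectations gives
$$
\alpha\,\Delta_\pi(T,v)=\mathbb EZ_T+(\alpha-1)\sum_{t=1}^{T-1}\frac{\mathbb EZ_t}{t+\beta}+(\beta+1-\alpha)(\rho_1-\rho^*).
$$
We have $\sum_{t<T}t^{-1/2}\le2\sqrt T$ and $0\le\beta+1-\alpha\le K$. The right side is therefore at most $K\sqrt T+2(\alpha-1)K\sqrt T+K\le2\alpha K\sqrt T$. $\square$

**Proof of Theorem 1.** Fix $v\in\mathcal V$ and write $z^+:=\max\{z,0\}$. By (3), $D_t$ is the difference of $\rho^*+(\alpha-1)\rho_t$ and $\alpha X_t$. Both lie in $[0,\alpha]$, so $|D_t|\le\alpha$.

If $Z_{t-1}>0$, then $r(S^*)>\rho_t$. As $\alpha W(S^*)\ge1/p_0\ge W(S_t)$, Lemma 1 then yields
$$
\mathbb E[D_t\mid Y_1,\dots,Y_{t-1}]=(\rho^*-\rho_t)-\alpha\bigl(r(S_t)-\rho_t\bigr)\le0.
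$$
Hence $\mathbb E[Z_{t-1}^+D_t]\le0$. Since $Z_t^+\le|Z_{t-1}^++D_t|$, squaring gives
$$
\mathbb E\bigl[(Z_t^+)^2\bigr]\le\mathbb E\bigl[(Z_{t-1}^+)^2\bigr]+\alpha^2.
$$
Because $Z_0^+\le\beta$, it follows for all $t\ge1$ that
$$
\mathbb EZ_t\le\mathbb E\bigl[(Z_t^+)^2\bigr]^{1/2}\le\sqrt{\beta^2+\alpha^2t}\le\sqrt{\alpha^2+\beta^2}\,\sqrt t .
$$
Lemma 2 completes the proof. $\square$

## APPENDIX B: PROOF OF THE RESULT IN SECTION 3.3

We use three standard properties of the Kullback–Leibler divergence on a finite set:

- the bound $\mathrm{KL}(P\|Q)\le\sum_iQ_i(P_i/Q_i-1)^2$;
- Pinsker's inequality, $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for every event $E$;
- the chain rule, by which the divergence of two joint laws is the sum of the expected divergences of their successive conditional laws.

**Proof of Theorem 2.** Suppose that $p_0<1-w_1/w_N$, and put $u:=w_1/(w_N-w_1)$. Then $1+u<1/p_0$, so we can fix $\eta\in(0,1]$ with $(1+\eta)(1+u)\le1/p_0$. Let $\varepsilon:=\eta/(5\sqrt T)$, and define $v^+,v^-\in\mathcal V$ by
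$$
v_1^\pm:=\eta,\qquad v_N^\pm:=(1\pm\varepsilon)u,\qquad v_i^\pm:=0\quad\text{for }1<i<N.
$$

Adding product $N$ to an assortment never lowers its expected revenue, as $w_N$ is the largest revenue. If $N\in S$, then (1) with $\rho=w_1$ shows that, under $v^\pm$,
$$
r(S)=w_1\pm\frac{\varepsilon w_1}{W(S)}.
$$
Adding product 1 lowers $1/W(S)$ by at least $\eta p_0^2$. Put $g:=\varepsilon w_1\eta p_0^2$. Under $v^+$, every assortment containing product 1 thus earns at least $g$ less than $\{N\}$. Under $v^-$, every assortment omitting product 1 earns at least $g$ less than $\{1,N\}$.

Let $\mathbb P_\pm$ be the law of $(S_1,Y_1,\dots,S_T,Y_T)$ under $\pi$ and $v^\pm$. For any assortment, the ratio of the two probabilities of a possible choice lies between $(1-\varepsilon)/(1+\varepsilon)$ and its reciprocal, hence within $3\varepsilon$ of $1$. The conditional law of $S_t$ given the past is the same under both vectors. Therefore $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le9\varepsilon^2T\le1/2$, and Pinsker's inequality gives
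$$
2\Delta_\pi(T)\ge g\sum_{t=1}^T\bigl(\mathbb P_+(1\in S_t)+\mathbb P_-(1\notin S_t)\bigr)\ge\frac{gT}{2}.
$$
This proves the first claim with $c=w_1\eta^2p_0^2/20$.

Now suppose that $p_0\ge1-w_1/w_N$. A purchase has probability at most $1-p_0$, so $\rho^*\le(1-p_0)w_N\le w_1$ and $S(\rho^*)=[N]$. For $\rho=\rho^*$, expression (1) vanishes at $S^*$ and is maximized at $[N]$. Hence $r([N])\ge\rho^*$. $\square$

## APPENDIX C: PROOF OF THE RESULT IN SECTION 3.4

We use Doob's inequality: $\mathbb E[\max_{t\le T}M_t^2]\le4\,\mathbb E[M_T^2]$ for every square-integrable martingale $M$.

**Proof of Theorem 3.** Fix $v\in\mathcal V$ and $T\ge1$. For $0\le t\le T$, define
$$
M_t:=\sum_{s=1}^t\bigl(X_s-r(S_s)\bigr),\qquad B:=1+\max_{s\le T}|M_s|,\qquad A_t:=(t+\beta)\rho_{t+1}-\alpha(M_t+B).
$$
We argue along a fixed sample path. For $1\le t\le T$, the update (2) gives
$$
A_t-A_{t-1}=\rho_t+\alpha\bigl(r(S_t)-\rho_t\bigr), \tag{C1}
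$$
$$
(t+\beta)\rho_t-A_t=\alpha(B+M_t-X_t+\rho_t)\in[0,2\alpha B]. \tag{C2}
$$

Put $F_t(S):=W(S)\bigl((t+\beta)r(S)-A_t\bigr)$. We claim that, for $1\le t\le T$,
$$
\max_SF_t(S)\le\max\Bigl\{\max_SF_{t-1}(S),\ 2\alpha B/p_0\Bigr\}. \tag{C3}
$$
By (1), $F_t$ is maximized by $U:=S\bigl(A_t/(t+\beta)\bigr)$, and by (C2) we have $U\supseteq S_t$. If $r(U)\ge\rho_t$, then (C1) and Lemma 1 give
$$
F_t(U)-F_{t-1}(U)=W(U)\Bigl(r(U)-\rho_t-\alpha\bigl(r(S_t)-\rho_t\bigr)\Bigr)\le0.
$$
If $r(U)<\rho_t$, then (C2) gives $F_t(U)\le2\alpha B/p_0$. This proves (C3).

Since $F_0(S)\le(\beta+\alpha B)/p_0$ for every $S$, iterating (C3) yields
$$
Z_T\le Z_T+\alpha(M_T+B)=\frac{F_T(S^*)}{W(S^*)}\le\frac{\beta+2\alpha B}{p_0}.
$$

The steps of the martingale $M$ have conditional variance at most $1/4$, so Doob's inequality gives $\mathbb EB\le1+\sqrt T\le2\sqrt T$. Thus $\mathbb EZ_T\le K\sqrt T$ with $K:=(4\alpha+\beta)/p_0$. As $T$ was arbitrary, Lemma 2 completes the proof. $\square$
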